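# On the Exact Price of Parallelization in Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel Monte Carlo Tree Search (MCTS) must launch rollouts before earlier ones have returned. Liu et al. (2020a) asked when the regret that this adds can vanish. We study the question for optimal algorithms. On a tree of any depth with $K$ leaves and a budget of $n$ rollouts, we compare the minimax regret $R_M$ of $M$ workers with the sequential minimax regret $r_K$. Known bounds charge at least a constant per worker. For fixed $K$, we prove that $R_M-r_K=O(M/\sqrt n)$ until $M$ is within $O(\ln n)$ of a critical value $M^*=\Theta(\sqrt n)$. The difference therefore vanishes whenever $M=o(\sqrt n)$, although both regrets diverge. For two Gaussian leaves the rate is tight and this condition is necessary. For every $M$, we determine $R_M$ up to lower-order terms as $\max_j\{r_j+M(1-j/K)\}$. On large Gaussian trees this becomes a law with no free parameter: if the optimal sequential regret is $r$, the optimal parallel regret is asymptotically $r$ for $M\le r/2$ and $M+r^2/(4M)$ beyond.

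## 1 Introduction

MCTS spends most of its time on simulations, so implementations distribute them over many workers (Chaslot et al., 2008). Each selection is then made without the simulations that are still running. Virtual loss and WU-UCT (Liu et al., 2020b) are two ways to limit the damage.

Liu et al. (2020a) measured this damage by *excess regret*, the cumulative regret of a parallel algorithm minus that of its sequential counterpart, and asked when it tends to zero. They stated necessary conditions for a family of UCT variants. On depth-2 trees they also gave a regret bound for WU-UCT that exceeds a bound for UCT by $O(M/\sqrt{\ln n})$.

A difference between two upper bounds does not tell us how much loss parallelization forces. Work on delayed feedback does not settle this either. It shows that $M$ workers add $O(M)$ regret, and that $\Omega(M)$ regret is unavoidable on some tasks (Joulani et al., 2013; Lancewicki et al., 2021; Schlisselberg et al., 2025). This suggests that every worker has a constant price. We therefore ask: *how much worse is the best parallel search than the best sequential search?*

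We show that the price of a worker is only $O(1/\sqrt n)$ up to a sharp threshold, and we locate that threshold (Theorems 1 and 2). We prove that this price cannot be improved in general (Theorem 3). For large Gaussian trees we obtain the whole tradeoff between speedup and regret in closed form (Theorem 4).

## 2 Preliminary: Tree Search with $M$ Workers

Consider a finite tree with known deterministic transitions and $K\ge2$ terminal states, called *leaves*. A rollout follows a path to a leaf $k$ and returns an independent draw from a law $\nu_k$ with unknown mean $\mu_k$. A rollout completed by a default policy is a randomized choice of leaf.

Fix a family $\mathcal P$ of laws that are 1-subgaussian about their means, and assume that it contains every $N(\mu,1)$. One example is the family of all 1-subgaussian laws, used by Liu et al. (2020a). In the *Gaussian case*, $\mathcal P$ contains only the laws $N(\mu,1)$. Write
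$$\mu^*=\max_k\mu_k,\qquad \Delta_k=\mu^*-\mu_k,\qquad \Delta=\max_k\Delta_k .$$
A *task* is a vector $\nu\in\mathcal P^K$ with $\Delta\le1$.

An *$M$-worker algorithm* knows $n$, $K$ and $M$. It chooses the leaf of rollout $t$ using its own randomness and the returns of rollouts $1,\dots,t-M$. After the start, $M-1$ rollouts are pending at every selection, so all workers stay busy. This is the master–worker schedule of Liu et al. (2020a) with a constant simulation interval. The case $M=1$ is sequential search.

If leaf $k$ receives $T_k$ of the $n$ rollouts, the regret is $\mathrm{Reg}_{\mathbb A}(\nu)=\sum_k\Delta_k\,\mathbb E T_k$. Define
$$R_M=\inf_{M\text{-worker }\mathbb A}\ \sup_\nu\ \mathrm{Reg}_{\mathbb A}(\nu).$$
Let $r_j=r_j(n)$ be the same quantity for one worker and $j$ leaves, so that $r_1=0$. The *optimal excess regret* is
$$\mathrm{Exc}_M=R_M-r_K .$$
It is nonnegative and nondecreasing in $M$. It compares two worst-case values, whereas Liu et al. compare two given algorithms on one task.

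Since the leaf laws are arbitrary, the depth and shape of the tree do not affect these quantities. Our results are thus also results on $K$-armed bandits with delay $M-1$.

**Main challenges.** For fixed $K$, the value $r_K$ has order $\sqrt n$, and we have no formula for it or for an algorithm attaining it. We want $R_M-r_K$ to within $o(1)$. Bounding the two terms separately cannot give this accuracy, so our proofs convert an unknown optimal algorithm for one problem into an algorithm for another.

## 3 Overview of the Main Results

The critical number of workers is
$$M^*=\min_{1\le j<K}\frac{K\,(r_K-r_j)}{K-j}.$$
For fixed $K$ and $\delta>0$, and large $n$, it has order $\sqrt n$ and separates the following regimes.

| Number of workers | Optimal excess regret |
|---|---|
| $M=o(\sqrt n)$ | tends to $0$ |
| $M\le M^*-C\ln n$ | $O(M/\sqrt n)$, hence bounded |
| $(1+\delta)M^*\le M\le n$ | $\Theta(M)$ |

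The reason is that parallelization and statistical uncertainty hurt on different tasks. Pending rollouts waste $O(M\Delta)$ regret. On the tasks that are hardest for sequential search, $\Delta$ has order $1/\sqrt n$, and the waste is small. When $\Delta$ is much larger, a leaf can be discarded early, which saves regret of order $\sqrt n$. We show that this saving can be collected at almost no cost on the hard tasks. It pays for the waste until the first $M$ rollouts, which are launched blind, become too expensive.

## 4 Optimal Parallel Search: Theory and Implications

### 4.1 How Many Workers Are Free?

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge K\ge2$ and $1\le M\le n$,*
$$\Big|\,R_M-\max_{1\le j\le K}\Big\{r_j+M\Big(1-\frac jK\Big)\Big\}\Big|\le CK\,(M^2\ln n)^{1/3}.$$

The term indexed by $j$ describes a task with $j$ competing leaves and $K-j$ clearly bad ones. The former cost $r_j$. The latter attract a fraction $1-j/K$ of the blind rollouts. The error is of lower order, uniformly in $M$, once $n\gg K^5\ln^2 n$.

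The term $j=K$ attains the maximum exactly when $M\le M^*$. For two leaves, the theorem gives $R_M\sim\max\{r_2,M/2\}$ and $M^*=2r_2$. In this case the two sources of regret combine as a maximum rather than a sum.

### 4.2 When Does the Optimal Excess Regret Vanish?

Below the threshold, the error in Theorem 1 can be almost entirely removed.

**Theorem 2.** *For every $K$ there are $c,C,n_0>0$ such that, for $n\ge n_0$, we have $c\sqrt n\le M^*\le C\sqrt n$ and*
$$\mathrm{Exc}_M\le \frac{CM}{\sqrt n}\qquad\text{for }1\le M\le M^*-C\ln n,$$
$$\mathrm{Exc}_M\ge\frac{M-M^*}{K}-C(M^2\ln n)^{1/3}\qquad\text{for }M^*\le M\le n .$$

The first bound says that $R_M\le(1+O(M/n))\,r_K$. Its order is correct already on the smallest tree.

**Theorem 3.** *In the Gaussian case with $K=2$, there are absolute constants $c,M_0,n_0>0$ such that*
$$\mathrm{Exc}_M\ge \frac{cM}{\sqrt n}\qquad\text{for }n\ge n_0\text{ and }M_0\le M\le M^*.$$

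Let $M$ depend on $n$, with $K$ fixed. The three theorems and monotonicity in $M$ give two consequences.

- The ratio $R_M/r_K$ tends to $1$ if and only if $\limsup M/M^*\le1$.
- The optimal excess regret vanishes if $M=o(\sqrt n)$. For two Gaussian leaves it vanishes only then.

### 4.3 What Happens in Large Trees?

With many leaves, the single number $r_K$ determines the tradeoff. Define
$$F(r,M)=\begin{cases}r,& M\le r/2,\\[2pt] M+\dfrac{r^2}{4M},& M>r/2.\end{cases}$$

**Theorem 4.** *In the Gaussian case,*
$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \max_{1\le M\le n}\Big|\frac{R_M}{F(r_K,M)}-1\Big|=0 .$$

In this limit the relative loss is zero up to $r_K/2=\Theta(\sqrt{Kn})$ workers. With $r_K$ workers it is 25%.

Theorems 1, 2 and 4 also hold for synchronous batches of size $M$. Their upper bounds only need each return to arrive within $M$ launches. Their lower bounds only need the first $M$ launches to be blind.

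## 5 From Theory to an Algorithm

**Algorithm design.** An arbitrary minimax algorithm may use its entire regret allowance on an easy task, leaving nothing to pay for pending rollouts. We first modify it to keep a reserve that grows with the spread of the task. Write $\theta=\Delta\sqrt n$.

**Lemma 1 (reserve).** *For every $K$ there are $c_0,C_0,n_0>0$ with the following property. For all $n\ge n_0$, $j\le K$ and $\lambda>0$, some sequential algorithm for $j$ leaves satisfies, on every task,*
$$\mathrm{Reg}(\nu)+\min\{\lambda(1+\theta^{3/2}),\ c_0\sqrt n\}\le r_j+C_0\lambda .$$

The algorithm runs a random number of elimination phases, then starts a nearly minimax algorithm on the surviving leaves. The randomization makes expensive phases rare enough that their total expected cost on hard tasks is $O(\lambda)$.

**Algorithm details.** The parallel algorithm has two stages.

1. If $M$ exceeds a small multiple of $\sqrt n$, spread the first rollouts evenly and discard the clearly bad leaves.
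2. Run the algorithm of Lemma 1, with $\lambda$ of order $M/\sqrt n$. While it waits for a return from a leaf, send free workers to that leaf, and queue the surplus returns for later use.

## 6 Related Works

Leaf, root and tree parallelization are compared by Chaslot et al. (2008). Liu et al. (2020b) introduced WU-UCT, and Liu et al. (2020a) posed the question of vanishing excess regret. Recent work redesigns the search for batched evaluation (Frankston and Howard, 2026; Oren et al., 2026). These papers concern particular algorithms or families of algorithms.

For delayed stochastic bandits, the queueing reduction of Joulani et al. (2013), which we use, gives $\mathrm{Exc}_M\le KM$. Lancewicki et al. (2021) prove lower bounds that are linear in the delay. Schlisselberg et al. (2025) attain the matching delay term $O(M\sum_k\Delta_k/K)$. For fixed $K$, these results give $R_M=\Theta(\sqrt n+M)$. They do not decide whether $\mathrm{Exc}_M$ vanishes, even for $M=2$. Work on batched bandits (Perchet et al., 2016; Gao et al., 2019) also concerns orders of growth.

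Closest in spirit is Kolnogorov (2017). For two Gaussian arms with close means, he finds that processing in sufficiently many batches barely changes the normalized minimax risk, and notes that distant means cause initial losses. We treat close and distant means together, for any number of leaves, and control the unnormalized difference.

Our proofs also use phased elimination (Auer and Ortner, 2010), the Brownian representation of two-sample comparisons (Robbins and Siegmund, 1974), and the time change of the Brownian bridge (Doob, 1949).

## 7 Conclusion

We expressed the minimax regret of parallel tree search through sequential minimax regrets, located the threshold at which workers become costly, and showed that the optimal excess regret vanishes for $o(\sqrt n)$ workers.

The results require a budget that is large relative to the number of leaves. They use nearly minimax sequential algorithms as black boxes, so they make no claim about computation. We have not optimized the dependence on $K$ in Theorem 2. We have also not proved Theorem 3 for $K\ge3$. There, for $M$ of order $\sqrt n$ below $M^*-C\ln n$, the excess is bounded, but whether it stays away from zero remains open.

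# Supplementary Material

Appendix A collects basic tools. Appendices B–F prove Theorem 1, Lemma 1 and Theorems 2–4, in that order.

## A Basic Tools

**Conventions.** An algorithm described as making more than $n$ rollouts is cut off at $n$, which cannot increase its regret. Each stage uses fresh returns unless stated otherwise. A leaf can be presented to an algorithm as several independent copies, so $r_j$ is nondecreasing in $j$. A *decoy* is a Gaussian leaf whose returns we generate ourselves.

We use three facts from Lattimore and Szepesvári (2020).

- **(F1)** On $j$ 1-subgaussian leaves with horizon $m$, MOSS (Audibert and Bubeck, 2009) has regret at most $39\sqrt{jm}+\sum_k\Delta_k$ (Theorem 9.1). When $\Delta\le1$, its regret is also at most $m$, and hence at most $40\sqrt{jm}$.
- **(F2)** For $n\ge j-1$, Gaussian tasks force $r_j\ge\sqrt{(j-1)n}/27$ (Theorem 15.2).
- **(F3)** Let two tasks differ only in the mean of one unit-variance Gaussian leaf, by $x$. If $T$ counts rollouts of that leaf, then every event $A$ satisfies $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12\exp(-x^2\,\mathbb ET/2)$ (Theorem 14.2 and Lemma 15.1).

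**The pilot.** A *pilot of size $s$* takes $s$ returns from each leaf. Put $w=\sqrt{8\ln n/s}$. Let $\hat m$ be the largest empirical mean, and let $S$ be the set of leaves with empirical mean at least $\hat m-2w$.

The pilot *succeeds* if all empirical means are within $w$ of the truth. For $K\le n$ it fails with probability at most $2Kn^{-4}\le n^{-2}$, so failure contributes at most $1/n$ to the regret. On success, $|\hat m-\mu^*|\le w$, the set $S$ contains an optimal leaf, and all gaps in $S$ are at most $4w$.

**Lemma 2 (Joulani et al., 2013).** *Every sequential algorithm $\mathbb A$ has an $M$-worker version with regret at most $\mathrm{Reg}_{\mathbb A}(\nu)+(M-1)\sum_k\Delta_k$.*

*Proof.* Keep a queue of unused returns for each leaf. Before each launch, answer the requests of $\mathbb A$ from the queues until it requests a leaf whose queue is empty. Launch that leaf.

The $i$th request for a leaf receives its $i$th return, so $\mathbb A$ sees an ordinary sequential run with at most $n$ requests. At the last launch of leaf $k$, one request for $k$ is outstanding. Each earlier launch of $k$ has been consumed or is among at most $M-1$ pending rollouts. Launches of $k$ therefore exceed requests for $k$ by at most $M-1$. ∎

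## B Proof of Theorem 1

Let $y=(M^2\ln n)^{1/3}$ and $s=\lceil y\rceil$. Then $s+1=O(y)$ and $Mw\le\sqrt8\,y$.

**Upper bound.** Launch each leaf $s+\lceil M/K\rceil$ times in round-robin order. The first $Ks$ returns have then arrived, and they form a pilot. Apply Lemma 2 to a sequential algorithm $\mathbb A_j$ on the set $S$, where $j=|S|$.

Conditional on a successful pilot, the regret is at most
$$(K-j)\Big(\frac MK+s+1\Big)+\mathrm{Reg}_{\mathbb A_j}(\nu_S)+K(2M+s)\,\Delta(S),\tag{1}$$
where $\Delta(S)\le\min\{1,4w\}$ is the largest gap in $S$. This bound holds for any pilot size. Take $\mathbb A_j$ within $1$ of minimax. Then (1) is at most $r_j+M(1-j/K)+O(Ky)$.

**Lower bound.** Fix $j$. If $4w>1$, then $M=O(y)$ and $R_M\ge r_K\ge r_j$ suffices. Otherwise, let $\pi$ be an $M$-worker algorithm with worst-case regret at most $R_M+1$. We build a sequential algorithm for $j$ leaves.

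Run a pilot and add $K-j$ decoys with mean $\hat m+w-1$. On success their gaps lie in $[1-2w,1]$, so the enlarged task is valid and has the same $\mu^*$. Order its leaves uniformly at random and run $\pi$, holding returns back as its schedule requires. Whenever $\pi$ launches a decoy, spend a real rollout on the empirically best pilot leaf, whose gap is at most $2w$.

Each decoy launch costs us at least $1-4w$ less than it costs $\pi$. The first $M$ choices of $\pi$ are independent of the random order, so it launches at least $M(1-j/K)$ decoys in expectation. Hence
$$r_j\le Ks+R_M+2-(1-4w)M(1-j/K).$$
This gives $R_M\ge r_j+M(1-j/K)-O(Ky)$. ∎

## C Proof of the Reserve Lemma

### C.1 Discarding a leaf saves order $\sqrt n$

**Lemma 3.** *For every $K$ there is $\gamma>0$ such that $r_{j+1}\ge r_j+\gamma\sqrt n$ for all $1\le j<K$ and all large $n$.*

*Proof.* Put $B=41\sqrt K$. Let $\pi$ be a sequential algorithm for $j+1$ leaves with worst-case regret at most $r_{j+1}+1\le B\sqrt n$. Let $L$ be a large constant depending on $K$, and put $h=L/\sqrt n$. On a task with $j$ leaves, proceed as follows.

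1. Run a pilot of size $O(\ln n)$ with $w\le1/16$. Keep $S$, padded to $j$ leaves by copies.
2. Run MOSS for $m=\lceil8h^{-2}\ln L\rceil$ rollouts. Let $\bar X$ be the average return.
3. Add a decoy whose mean is $\bar X-h$, projected onto $[\hat m-\frac14,\hat m+\frac14]$. Run $\pi$ for $n$ steps, using no real rollout when it chooses the decoy. If it does so $T$ times, finish with MOSS for $T$ rollouts on the real leaves.

Condition on a successful pilot. The enlarged task is then valid. Let $g$ be $\mu^*$ minus the decoy's mean. For large $n$, the projection interval contains $[\mu^*-2h,\mu^*]$.

The average noise in step 2 exceeds $h/2$ with probability at most $e^{-mh^2/8}\le1/L$, and likewise for its negative. By (F1) and Markov's inequality, the average gap in step 2 exceeds $h/2$ with probability at most $B/\sqrt{\ln L}$. For large $L$, therefore,
$$\mathbb P(g<h/2)\le1/L,\qquad \mathbb P(h/2\le g\le2h)\ge1/2 .$$

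Conditional on steps 1 and 2, step 3 has regret at most $r_{j+1}+1+\Psi$, where
$$\Psi=-\max\{g,0\}\,\mathbb ET+B\sqrt{\mathbb ET}.$$
Always $\Psi\le B\sqrt n$. If $g\ge h/2$, maximizing over $\mathbb ET$ gives $\Psi\le B^2/(2h)$.

If $h/2\le g\le2h$, compare with the task whose decoy has mean $\mu^*+h$. The regret guarantee of $\pi$ gives
$$\mathbb P(T\ge n/2)+\mathbb P'(T<n/2)\le6B/L .$$
By (F3), for large $L$,
$$\mathbb ET\ge\frac{2}{9h^2}\ln\frac L{12B}\ge\frac{\ln L}{9h^2}.$$
When $\ln L\ge144B^2$, this implies $B\sqrt{\mathbb ET}\le h\,\mathbb ET/4$. Hence $\Psi\le-\ln L/(36h)$ in this case.

Step 2 costs at most $3B\sqrt{\ln L}/h$. Altogether,
$$r_j\le r_{j+1}+O(K\ln n)+\frac{\sqrt n}{L}\Big(3B\sqrt{\ln L}+B+\frac{B^2}2-\frac{\ln L}{72}\Big).$$
Choose $L$ so that the bracket is at most $-2$, and take $\gamma=1/L$. ∎

### C.2 Screening

For $i\ge0$, put $\varepsilon_i=2^{-i}$ and $L_i=\varepsilon_i\sqrt n$. Phase $i$ of *screening* takes $m_i=\lceil64\varepsilon_i^{-2}\ln L_i\rceil$ returns from each surviving leaf. It drops the leaves whose phase mean is more than $\varepsilon_i/2$ below the largest.

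Suppose screening stops with survivors $S$. Define its *cost* as $n(\mu^*-\max_{k\in S}\mu_k)$ plus the gaps of its rollouts, each measured from the best leaf surviving at the time. An algorithm that screens and then stays in $S$ has regret at most the expected cost plus the expected regret of its continuation on $\nu_S$.

**Lemma 4.** *Screen at most $K$ leaves through a phase with parameters $(\varepsilon,L)$, where $L\ge\max\{3,K^{1/4}\}$. Let $D$ be the range of the surviving means. For an absolute constant $C$,*
$$\mathbb E[D\,\mathbf 1\{D>\varepsilon\}]\le K\varepsilon L^{-4},\tag{2}$$
$$\mathbb E[\mathrm{cost}]\le CK\sqrt n\,\frac{\ln L}{L}\min\Big\{1,\frac{1+\theta}L\Big\}.\tag{3}$$

*Proof.* Condition on the survivors entering phase $i$. Let $k^*$ be the best of them, and put $\delta_k=\mu_{k^*}-\mu_k$. A difference of two phase means exceeds its expectation by $x$ with probability at most $e^{-m_ix^2/4}\le L_i^{-16x^2/\varepsilon_i^2}$.

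A leaf with $\delta_k>\varepsilon_i$ thus survives with probability at most $L_i^{-4\delta_k^2/\varepsilon_i^2}$. Multiplied by $\delta_k$, this is at most $\varepsilon_iL_i^{-4}$. Summing over leaves proves (2).

If $k^*$ is dropped, the empirical leader $k$ survives and has beaten $k^*$ by $\varepsilon_i/2$. For a given $k$, this has probability at most $L_i^{-4-16\delta_k/\varepsilon_i}$, and the best surviving mean falls by at most $\delta_k$. The expected fall is therefore at most $K\varepsilon_iL_i^{-4}$. Multiplying by $n$ and summing over phases gives at most $2K\sqrt n\,L^{-3}$.

The expected range entering phase $i$ is at most $\min\{\Delta,4\varepsilon_i\}$. This follows from (2) for $i\ge1$ and is trivial for $i=0$. So the rollouts of phase $i$ cost at most
$$65K\sqrt n\,\frac{\ln L_i}{L_i^2}\min\{\theta,4L_i\}$$
in expectation. Summing over $L_i=L,2L,4L,\dots$ proves (3). ∎

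### C.3 Proof of Lemma 1

The case $j=1$ is trivial. Let $\Lambda$ be a large constant depending on $K$, and allow only phases with $L_i\ge\Lambda$. Let $\mathbb A_i$ screen through phase $i$ and then run, on the survivors, an algorithm within $\lambda$ of minimax. Let $\mathbb A_{-1}$ do the same without screening. By Lemma 3,
$$\mathrm{Reg}_{\mathbb A_i}\le r_j+\lambda+\mathbb E[\mathrm{cost}]-\gamma\sqrt n\;\mathbb P(|S|<j).$$

If $L_i<\theta$, then $|S|=j$ forces $D>\varepsilon_i$. By (2), this has probability at most $K\Lambda^{-4}$. Using (3) and taking $\Lambda$ large gives
$$\mathrm{Reg}_{\mathbb A_i}\le r_j+\lambda-\gamma\sqrt n/2\qquad\text{whenever }L_i<\theta.\tag{4}$$

Our algorithm runs $\mathbb A_I$, where the random index $I$ is $-1$ or an allowed phase. For each allowed phase $i$, set
$$\mathbb P(I\ge i)=p_i=\min\Big\{1,\ \frac{12\lambda L_i^{3/2}}{\gamma\sqrt n}\Big\}.$$
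This defines a distribution because $p_i$ is nonincreasing. By (3) and $\mathbb P(I=i)\le p_i$, the indices with $L_i\ge\theta$ contribute expected screening cost at most
$$\frac{12CK}{\gamma}\,\lambda(1+\theta)\sum_i\frac{\ln L_i}{\sqrt{L_i}}\le C_1\lambda(1+\theta),$$
where $C_1$ depends only on $K$.

If $\theta\le2\Lambda$, this proves the lemma, since $\lambda(1+\theta^{3/2})=O(\lambda)$. Otherwise let $i$ be the first index with $L_i<\theta$. Since $\theta\le L_0$, we have $L_i\ge\theta/2>\Lambda$, so this phase is allowed.

If $p_i=1$, then (4) always applies, and the lemma holds with $c_0=\gamma/2$. If $p_i<1$, then (4) gives an expected saving of $p_i\gamma\sqrt n/2\ge2\lambda\theta^{3/2}$. Hence
$$\mathrm{Reg}+\lambda(1+\theta^{3/2})\le r_j+\lambda\big(2+C_1(1+\theta)-\theta^{3/2}\big)\le r_j+C_0\lambda .\qquad∎$$

## D Proof of Theorem 2

Lemma 3 gives $M^*\ge K\gamma\sqrt n$. The choice $j=1$ and (F1) give $M^*\le80\sqrt{Kn}$. For the index $j$ attaining $M^*$,
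$$r_j+M(1-j/K)=r_K+(M-M^*)(1-j/K).$$
Theorem 1 now gives the stated lower bound.

For the upper bound, first suppose $KM\le c_0\sqrt n$. Apply Lemma 2 to the algorithm of Lemma 1 with $\lambda=KM/\sqrt n$. The added regret is at most
$$KM\Delta=\lambda\theta\le\min\{\lambda(1+\theta^{3/2}),\,c_0\sqrt n\}.$$
The reserve covers it, so $R_M\le r_K+C_0KM/\sqrt n$.

Now suppose $c_0\sqrt n/K<M\le M^*$. Use the algorithm behind (1) with $s=\lceil C_2\ln n\rceil$. Choose $C_2$, depending only on $K$, so that $12KMw\le c_0\sqrt n$. For large $n$ we have $s\le M$. Take $\mathbb A_j$ from Lemma 1 with $\lambda=3KM/\sqrt n$.

The last term of (1) is at most $3KM\Delta(S)=\lambda\sqrt n\,\Delta(S)$, and also at most $c_0\sqrt n$. The reserve on $\nu_S$ covers it, so (1) is at most
$$r_j+(1-j/K)\big(M+K(s+1)\big)+C_0\lambda .$$
If $M+K(s+1)\le M^*$, this is at most $r_K+C_0\lambda$ for every $j$. Pilot failure adds at most $1/n$. ∎

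## E Proof of Theorem 3

A sequential algorithm that imitates a parallel one also sees the pending returns. We use them to show the parallel algorithm a slightly amplified gap. Write $\vartheta=\mu_1-\mu_2$, $d=M-1$ and $R=R_M+2/n$. By Lemma 2 and $M\le M^*$, we have $R=O(\sqrt n)$.

**Step 1: invariance.** Call an algorithm *invariant* if it uses returns only through their differences. There is an invariant $M$-worker algorithm $\pi$ with worst-case regret at most $R$.

To see this, take an algorithm within $1/n$ of minimax and feed it $X_t-X_1+Y$ in place of each return $X_t$, where $Y\sim N(0,\sigma^2)$. The result is invariant, so we may evaluate it at the means $(\vartheta,0)$. Given the noise and the original algorithm's randomness, the shift $Y-X_1$ is within total variation $|X_1|/\sigma$ of $N(0,\sigma^2)$. An independent shift produces a valid task with the same gaps. Since $\mathbb E|X_1|\le2$, choosing $\sigma=2n^2$ adds at most $1/n$ regret.

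**Step 2: Brownian representation.** An invariant algorithm sees the residuals
$$U_t=X_t-\frac1{t-1}\sum_{i<t}X_i,\qquad t\ge2 .$$
Put $\tau(N_1,N_2)=N_1N_2/(N_1+N_2)$. Suppose the first $t-1$ rollouts have leaf counts $(N_1,N_2)$ and rollout $t$ uses leaf 1.

The corresponding residuals of the i.i.d. noise are uncorrelated Gaussians, hence independent. By induction, the leaf choices through time $t$ depend only on earlier noise residuals and the algorithm's randomness. Conditional on these,
$$U_t\sim N\Big(\frac{N_2\vartheta}{t-1},\frac t{t-1}\Big).$$
Thus $N_2U_t/t\sim N(\vartheta v,v)$, where
$$v=\frac{N_2^2}{t(t-1)}=\tau(N_1+1,N_2)-\tau(N_1,N_2).$$
The symmetric statement holds for $-N_1U_t/t$ when leaf 2 is used. While the other leaf has count zero, $U_t$ is noise whose law does not involve $\vartheta$.

So the residuals amount to observing a Brownian motion $Z$ with drift $\vartheta$ at the times $\tau(\text{counts})$. A sequential algorithm can fill in the path with independent Brownian bridges. Each new segment is conditionally Brownian given the past, so the assembled path is a Brownian motion with drift $\vartheta$. Conversely, any invariant algorithm can be run on such a path.

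**Step 3: amplification.** For a small constant $a\le1/4$, set
$$\varepsilon=ad/n,\qquad q=\lceil8a^2d\rceil,\qquad b=\lceil128\ln n\rceil .$$
Our sequential algorithm first takes $b$ returns from each leaf. If the empirical means differ by at least $1/4$, it commits to the leader. Otherwise it keeps these returns and simulates $\pi$ on
$$Z'(u)=Z((1+\varepsilon)u)/\sqrt{1+\varepsilon},$$
a Brownian motion with drift $\sqrt{1+\varepsilon}\,\vartheta$. Before each simulated launch, and after the last, it raises the real count of each leaf, if necessary, to the simulated launch count plus $q$.

We check that enough of $Z$ is always known. Let $N_k$ and $O_k$ be the observed and pending counts of $\pi$. Nothing is needed if $N_1N_2=0$. Otherwise $O_1+O_2=d$, and the real counts are at least $N_k+O_k+q$. Since $1/\tau=1/N_1+1/N_2$, it suffices that
$$\sum_{k=1}^2\frac{O_k+q-\varepsilon N_k}{N_k(N_k+O_k+q)}\ge0 .$$
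One leaf has $O_k\ge d/2$, and its term is at least $d/(8n^2)$. The other term is nonnegative unless $N_k>q/\varepsilon$. In that case it is at least $-\varepsilon/N_k\ge-\varepsilon^2/q\ge-d/(8n^2)$. The inequality follows.

**Step 4: regret.** If $\Delta\ge1/2$, the initial test commits correctly except with probability $e^{-b/64}\le n^{-2}$. The regret is then at most $b+1\le R/\sqrt{1+\varepsilon}$ for large $n$.

Let $\Delta<1/2$. A wrong commitment has probability at most $n^{-2}$. Couple with the version that never commits, and let $T$ count its simulated launches of the worse leaf. That simulation is an exact run of $\pi$ at gap $\sqrt{1+\varepsilon}\,\Delta\le1$, so $\Delta\,\mathbb ET\le R/\sqrt{1+\varepsilon}$. Unless it commits wrongly, our algorithm uses the worse leaf at most $\max\{b,T+q\}$ times. Therefore
$$\mathrm{Reg}\le\frac R{\sqrt{1+\varepsilon}}+q\Delta+b\Delta\,\mathbb P(T<b)+\frac1n .$$

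If $\theta\ge b^2$, then $b\Delta\le\theta^{3/2}/\sqrt n$.

If $\theta<b^2$, raise the mean of the worse leaf in the simulated task by $b^{-1/2}$. For large $n$ it becomes better by at least $b^{-1/2}/2$. The guarantee of $\pi$ then gives $\mathbb P'(T<b)=O(\sqrt{b/n})$. The event $\{T<b\}$ depends on that leaf only through its first $b$ returns, whose likelihood ratio has second moment $e$. By Cauchy–Schwarz, $\mathbb P(T<b)=O((b/n)^{1/4})$. Hence $b\Delta\,\mathbb P(T<b)=o(n^{-1/2})$.

Put $\lambda=(q+1)/\sqrt n$. Since $d=O(\sqrt n)$, we have $q+b+1\le c_0\sqrt n$ for small $a$ and large $n$. On every task, we conclude that
$$\mathrm{Reg}\le\frac R{\sqrt{1+\varepsilon}}+\min\{\lambda(1+\theta^{3/2}),\,c_0\sqrt n\}.$$

**Step 5: using the reserve.** Toss a fair coin between this algorithm and that of Lemma 1. The two minimum terms cancel. The mixture is sequential, so
$$2r_2\le R/\sqrt{1+\varepsilon}+r_2+C_0\lambda .$$
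It follows that $R\ge r_2+\varepsilon r_2/3-2C_0\lambda$. By (F2),
$$\mathrm{Exc}_M\ge\frac{ad/81-2C_0(8a^2d+2)}{\sqrt n}-\frac2n .$$
Choose $a$ small enough that also $16C_0a\le1/162$, and then choose $M_0$ large. ∎

## F Proof of Theorem 4

We need an auxiliary fact about sequential search, which we prove to keep the paper self-contained.

**Lemma 5.** *In the Gaussian case there is $\rho\in(0,\infty)$ such that both $\liminf_n r_K(n)/\sqrt{Kn}$ and $\limsup_n r_K(n)/\sqrt{Kn}$ tend to $\rho$ as $K\to\infty$.*

*Proof.* Let $\rho=\liminf_K\liminf_n r_K(n)/\sqrt{Kn}$, which is positive and finite by (F1) and (F2). For every large $K$, and all $n$ large in terms of $K$, we construct an algorithm with regret at most $(\rho+o(1))\sqrt{Kn}$. Here $o(1)$ refers to $K\to\infty$.

**Scaling.** View the partial sums of leaf $k$, after rescaling, as a Brownian motion $Z_k$ with drift $x_k=\mu_k\sqrt{n/K}$, observed every $K/n$ time units. The total time is $K$. The regret divided by $\sqrt{Kn}$ is the expected time-average of the drift gap. Using bridges, we can read a path up to any time while wasting at most one rollout per path. We use $O(K)$ paths, so this rounding is negligible.

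Choose $K'\ge K^3$, $n'\ge K^2K'$, and a sequential algorithm $\pi$ for $K'$ leaves and $n'$ rollouts with worst-case regret at most $(\rho+1/K)\sqrt{K'n'}$. Symmetrize it by permuting its leaves at random. In its own scaling, $\pi$ runs for time $K'$. Its expected average gap is at most $\rho+1/K$ whenever the drifts have range at most $K$.

Put $\ell=\ln K$, $H=\ell^4$, $\beta=1/\ell$ and $P=\lceil\sqrt K\rceil$. First screen through the phase with $W:=L_i/\sqrt K\in[\ell^2,2\ell^2)$. By Lemma 4, the screening cost and the event $D>\varepsilon_i$ together contribute $o(\sqrt{Kn})$. After padding with copies, we may assume that there are $K$ leaves whose drifts have range at most $W$.

**The algorithm.**

1. Choose $P$ leaves uniformly with replacement. Read a fresh path of each for time $2H$, obtaining drift estimates $y_1,\dots,y_P$.
2. Create $K'-K$ decoys with independent drifts $y_J+\zeta$. Here $J$ is uniform, and $\zeta\sim N(0,1/(2H))$ is conditioned on $|\zeta|\le\beta$.
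3. Run $\pi$ on the decoys and the $K$ paths
$$Z'_k(t)=(1+t/H)\,Z_k\big(tH/(t+H)\big).$$
When $\pi$ has used leaf $k$ for time $t$, read $Z_k$ up to time $\min\{t,H\}$.
4. Spend the remaining time on the leaf with the highest estimate, among the $y_i$ and the values $z_k=Z_k(H)/H$ that have been observed.

We have $z_k\sim N(x_k,1/H)$. By the time change of the Brownian bridge, $Z_k'$ is, given $z_k$, a Brownian motion with drift $z_k$. So $\pi$ runs on an exact Gaussian problem with drifts $z_1,\dots,z_{K'}$, of which the first $K$ come from real leaves.

Let $T_i$ be the time that $\pi$ spends on leaf $i$. Put $u_i=\min\{T_i,H\}$ and $g_i=\min\{W,\max_{i'}z_{i'}-z_i\}$.

**The real leaves receive their proportional share.** We claim that, for $h_i=u_i$ and for $h_i=u_ig_i$,
$$\mathbb E\Big|\sum_{k\le K}h_k-\frac K{K'}\sum_{i\le K'}h_i\Big|=O(\ell^8K^{3/4}).\tag{5}$$

Let $f_k$ be the density of $z_k$, let $f=K^{-1}\sum_{k\le K}f_k$, and let $\hat f$ be the density of a decoy drift given step 1. Without the conditioning on $\zeta$, the density $\hat f$ averages $P$ independent kernels, each bounded by $\sqrt H$ and with mean $f$. Its variance at $z$ is then at most $\sqrt Hf(z)/P$. Apply Cauchy–Schwarz on an interval of length $W+2$ around the drifts. Gaussian tail bounds handle its complement and the conditioning. For $v=\int(f-\hat f)^+$, this gives
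$$\mathbb Ev\le\sqrt{(W+2)\sqrt H/P}+O(e^{-\ell^2})=O(\ell^2K^{-1/4}).$$

Condition on step 1. Put $p_k=f_k\min\{1,\hat f/f\}$ and $a_k=\int p_k$. Then
$$p_k\le f_k,\qquad \frac1K\sum_kp_k\le\hat f,\qquad \sum_k(1-a_k)=Kv .$$
We may therefore attach labels when generating the drifts. Real leaf $k$ receives label $k$ and drift $z$ with subdensity $p_k(z)$. Each decoy receives label $k$ and drift $z$ with subdensity $p_k(z)/K$. All other outcomes are unlabelled.

Given the labels, drifts are independent, and identically distributed within each class. Since $\pi$ is symmetric, the law of the pairs $(z_i,T_i)$ is invariant under separate permutations of the classes. Condition further on the multiset of pairs in each class and on the unlabelled pairs. The labelled real leaves are then independent uniform draws from their classes. Their $h$-values therefore sum to within expected distance $HW\sqrt K$ of the sum of their class averages.

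It remains to compare the weights on the class averages. If $n_k$ is the size of class $k$, then $\mathbb E|Kn_k/K'-a_k|=O(1/K)$, since $K'\ge K^3$. Also,
$$\sum_k\mathbb E\big|\mathbf 1\{\text{real leaf }k\text{ is labelled}\}-a_k\big|\le2Kv .$$
Unlabelled leaves have expected total weight at most $Kv$ in each sum of (5). The total error is $O(HW(\sqrt K+K\,\mathbb Ev))$, which proves (5).

**Regret.** Let $G$ be the event that every $y_i$ and every real $z_k$ is within $\beta$ of its leaf's drift. It fails with probability at most $4Ke^{-\ell^2/2}$, which contributes $o(1)$ to the average gap.

On $G$, the simulated drifts have range at most $W+4\beta\le K$. Since $G$ depends only on step 1 and the simulated drifts,
$$\mathbb E\Big[\mathbf 1_G\sum_iT_ig_i\Big]\le(\rho+1/K)K' .$$
Also on $G$, real leaf $k$ has gap at most $g_k+2\beta$. The estimate selected in step 4 is at least $z_i-\beta$ for every $i$ with $T_i>H$, whether real or decoy. So the selected leaf has gap $\Gamma\le g_i+3\beta$ for each such $i$, and $\Gamma\le W$.

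The accumulated gap on $G$ is at most
$$2HPW+\sum_{k\le K}u_k(g_k+2\beta)+\Gamma\Big(K-\sum_{k\le K}u_k\Big)^+ .$$
By (5), replacing the real sums by $K/K'$ times the full sums changes the expectation by $o(K)$. Since $\sum_iT_i=K'$, the last term becomes $\Gamma\frac K{K'}\sum_i(T_i-u_i)$, and only indices with $T_i>H$ contribute to it. The expected total is thus at most
$$\frac K{K'}\,\mathbb E\Big[\mathbf 1_G\sum_iT_i(g_i+3\beta)\Big]+o(K)\le(\rho+o(1))K .\qquad∎$$

**Proof of Theorem 4.** Lemma 5, together with (F1) for bounded $j$, gives
$$\lim_{K\to\infty}\limsup_{n\to\infty}\max_{j\le K}\big|r_j/r_K-\sqrt{j/K}\big|=0 .$$
Elementary maximization shows that
$$F(r,M)=\max_{0\le\alpha\le1}\{r\sqrt\alpha+M(1-\alpha)\}\ge\max\{r,M\}.$$
Rounding the maximizing $\alpha$ up to a multiple of $1/K$ loses at most $M/K$. Hence the maximum in Theorem 1 is $(1+o(1))F(r_K,M)$ in the stated order of limits, uniformly in $M$. Finally, the error in Theorem 1 divided by $\max\{r_K,M\}$ is at most $CK(\ln n/r_K)^{1/3}$, which tends to zero as $n\to\infty$. ∎
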